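\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\bar}{\overline}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{A Short Proof of the Validity of Two-Way Clustered\\ Standard Errors with Serially Correlated Time Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CHS} proposed standard errors for two-way clustered panels with serially correlated time effects. Their main result is that the variance estimator is consistent and the studentized least squares estimator is asymptotically standard normal. We give a short proof. The variance estimator is treated as a single quadratic form, and its variance is controlled by the geometric mean of two bounds on one covariance. The same calculation covers clustered and i.i.d.\ data. The only time-series results used are Davydov's inequality and Ibragimov's central limit theorem. The proof also needs weaker conditions: $\alpha$-mixing replaces $\beta$-mixing, the weights need not be triangular, and the lag truncation parameter need only be $o(T)$ rather than $o(\min\{N,T\}^{1/2})$.
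\end{abstract}

\section{Introduction}

In a panel of $N$ firms observed at $T$ dates, two observations may be dependent because they share a firm or because they share a date. When the common time effects are persistent, observations which share neither are dependent as well. The two-way clustered standard errors of \citet{CGM} account for the first two channels, and \citet{Thompson} accounts for the third up to a fixed lag. \citet{CHS}, hereafter CHS, let the number of lags grow with the sample and weight them as in \citet{NW}. Their main result (Theorems 3 and 4 of the arXiv version, whose numbering we follow) states that this variance estimator is consistent and yields standard normal t-ratios, both under clustering and under i.i.d.\ sampling.

Most of the work lies in the consistency statement. CHS find separate limits for the firm sums, the time sums, and the lagged cross-products. Each is split further by conditioning on the firm effects or on the time effects. The pieces are bounded with a mixingale inequality from \citet{Hansen92} and a U-statistic inequality from \citet{Yoshihara}, the second of which requires $\beta$-mixing. The i.i.d.\ case is left to a further lemma.\footnote{In the arXiv version that lemma (Lemma 3) states remainders of order $o_p(1/T)$ and $o_p(1/N)$, whereas the variance being estimated has order $1/(NT)$. The proof below supplies the required $o_p(1/(NT))$.}

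Later work has mostly pursued other questions. \citet{CV} express the CHS estimator through three familiar estimators and derive its fixed-$b$ limit under $\alpha$-mixing. \citet{HL} develop bootstrap methods, and \citet{Miao} studies subsampling. The closest paper to ours is \citet{Yap26}, who writes the CHS estimator as a quadratic form and constructs a conservative version for data with heterogeneous means. His asymptotics draw on the network limit theory of \citet{KMS}. We share the view of the panel as a network, but work directly from the CHS conditions and do not need that theory.

In this paper the variance estimator is never divided into firm, time, and lag parts. We bound its bias, its variance, and the effect of using residuals, each for the estimator as a whole. Two short lemmas suffice. The first is a covariance inequality for products of observations. The second applies it twice to $\cov(Z_1Z_2,Z_3Z_4)$, once separating the two pairs and once separating $Z_2$ from the rest. The geometric mean of the two bounds can be summed one index at a time. Clustered and i.i.d.\ data differ in this calculation only through the value of one row sum.

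Several ingredients are borrowed. The projection argument for the sample mean is that of CHS (see also \citealp{Menzel}), and so is the device of applying a mixing inequality conditionally on the firm effects. Factoring an expectation across successive time gaps goes back to \citet{VR}. Separating the two pairs and counting neighbors is standard for random fields, networks, and clusters \citep{Bolthausen,KMS,Yap25}. In time series it is also standard to split a fourth moment in several places and combine the bounds; see \citet[Lemma 1]{Andrews}, \citet{DL}, and, for quadratic forms, \citet{Yaskov}. Our contribution is the observation that two splits are enough for the two-way panel, and that the CHS mixing rate is just what makes their geometric mean summable.

Section \ref{sec:setting} defines the estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:summary} discusses their scope. All proofs are in the appendix.

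\section{The Model and the Estimators}\label{sec:setting}

\subsection{Least Squares Estimation}

Call a pair $p=(i,t)$ with $1\le i\le N$ and $1\le t\le T$ a \emph{cell}, and let $n=NT$ be the number of cells. The regression is
\[
Y_p=X_p'\beta+U_p,\qquad E[X_pU_p]=0,
\]
with $k$ regressors. Write $W_p=X_pU_p$ for the score, $\bar W=n^{-1}\sum_pW_p$, and $\hat Q=n^{-1}\sum_pX_pX_p'$. The least squares estimator satisfies $\hat\beta-\beta=\hat Q^{-1}\bar W$. For a $k\times m$ matrix $R$ of rank $m$, let $\theta=R'\beta$ and $\hat\theta=R'\hat\beta$. With $Q=E[X_pX_p']$, the asymptotic variance of $\hat\theta$ is
\[
\Sigma_{NT}=R'Q^{-1}\Omega_{NT}Q^{-1}R,\qquad\text{where}\quad
\Omega_{NT}=\var(\bar W)=\frac1{n^2}\sum_{p,q}E[W_pW_q'].
\]

\subsection{Variance Estimation}

Let $\hat W_p=X_p(Y_p-X_p'\hat\beta)$. Put $\hat R_i=\sum_t\hat W_{it}$, $\hat S_t=\sum_i\hat W_{it}$, $\hat G_\ell=\sum_{t\le T-\ell}\hat S_t\hat S_{t+\ell}'$, and $\hat H_\ell=\sum_i\sum_{t\le T-\ell}\hat W_{it}\hat W_{i,t+\ell}'$. Given a lag truncation parameter $M\ge0$ and weights $w(\ell)=w(\ell,M)$, CHS form
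\begin{equation}\label{eq:chs}
\hat\Omega=\frac1{n^2}\Big(\sum_i\hat R_i\hat R_i'+\sum_t\hat S_t\hat S_t'-\sum_p\hat W_p\hat W_p'
+\sum_{1\le\ell\le M}w(\ell)\big(\hat G_\ell+\hat G_\ell'-\hat H_\ell-\hat H_\ell'\big)\Big).
\end{equation}
Their estimator of $\Sigma_{NT}$ is $\hat\Sigma_{NT}=R'\hat Q^{-1}\hat\Omega_+\hat Q^{-1}R$, where $\hat\Omega_+$ is $\hat\Omega$ with its negative eigenvalues set to zero.

For cells $p=(i,t)$ and $q=(j,s)$, define
\[
d(p,q)=\begin{cases}0&\text{if }i=j,\\ |t-s|&\text{if }i\ne j.\end{cases}
\]
The first three sums in \eqref{eq:chs} together contain each product $\hat W_p\hat W_q'$ with $d(p,q)=0$ exactly once. The matrix multiplying $w(\ell)$ contains each product with $d(p,q)=\ell$ exactly once. Setting $w(0)=1$ and $w(\ell)=0$ for $\ell>M$, we therefore have
\begin{equation}\label{eq:form}
\hat\Omega=\frac1{n^2}\sum_{p,q}K_{pq}\hat W_p\hat W_q',\qquad K_{pq}=K_{qp}=w(d(p,q)).
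\end{equation}

We will count cells in just one way. Separating the firm of $p$ from the other firms shows that, for any function $h\ge0$,
\begin{equation}\label{eq:count}
\sum_qh(d(p,q))\le Th(0)+2N\sum_{\ell\ge0}h(\ell).
\end{equation}
In particular, if $|w|\le1$, then
\begin{equation}\label{eq:rowK}
\sum_q|K_{pq}|\le2n\kappa,\qquad\text{where}\quad\kappa=\frac1N+\frac{M+1}{T}.
\end{equation}

\section{Econometric Theory}\label{sec:theory}

All limits are taken along a sequence with $\min\{N,T\}\to\infty$, with the data generating process held fixed. We treat the sample mean first and regression second.

\subsection{The Sample Mean}

In this subsection $W_{it}$ may be any fixed vector-valued measurable function of the data $D_{it}$. In the notation of the following assumption, let
\[
a_i=E[W_{it}\mid\alpha_i],\quad b_t=E[W_{it}\mid\gamma_t],\quad
\Sigma_a=E[a_ia_i'],\quad\Sigma_b=\sum_{\ell=-\infty}^\infty E[b_tb_{t+\ell}'].
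\]

\begin{assumption}\label{a:mean}
The following hold for some $r>1$.
(i) $D_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$ for a measurable $f$. The $\alpha_i$ are i.i.d., the $\varepsilon_{it}$ are i.i.d., $\{\gamma_t\}$ is strictly stationary, and these three families are independent.
(ii) $E[W_{it}]=0$ and $E\|W_{it}\|^{4r}<\infty$.
(iii) The $\alpha$-mixing coefficients of $\{\gamma_t\}$ satisfy $\alpha(\ell)=O(\ell^{-\lambda})$ with $\lambda>2r/(r-1)$.
(iv) One of two cases applies:
\begin{itemize}
\item[(1)] $N/(N+T)\to\pi\in[0,1]$ and $\Omega:=(1-\pi)\Sigma_a+\pi\Sigma_b>0$;
\item[(2)] the $D_{it}$ are i.i.d.\ across cells and $\Omega:=\var(W_{it})>0$.
\end{itemize}
\end{assumption}

Set $\tau=1/N+1/T$ in case (1), and $\tau=1/n$ in case (2). This is the order of $\Omega_{NT}=\var(\bar W)$.

\begin{theorem}\label{thm:mean}
Under Assumption \ref{a:mean}, $\Omega_{NT}/\tau\to\Omega$ and $\tau^{-1/2}\bar W\dto N(0,\Omega)$.
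\end{theorem}

This contains Theorem 2 of CHS. The argument is theirs, and Appendix \ref{app:mean} includes it to keep the paper self-contained.

\subsection{Linear Regression}

\begin{assumption}\label{a:ols}
(i) Assumption \ref{a:mean} holds with $D_{it}=(X_{it}',U_{it})'$ and $W_{it}=X_{it}U_{it}$.
(ii) $Q>0$ and $E\|X_{it}\|^{8r}<\infty$.
(iii) $M$ and the weights are nonrandom, $|w|\le1$, and $M/T\to0$.
(iv) In case (1), $w(\ell)\to1$ for each fixed $\ell$.
\end{assumption}

These conditions are weaker than Assumption 3 of CHS. Their moments of order $8(r+\delta)$ for $X_{it}$ and $U_{it}$ give ours by the Cauchy--Schwarz inequality. Their $\beta$-mixing rate gives the same $\alpha$-mixing rate. Their clustered case has $N/T\to c\in(0,\infty)$ and either $\Sigma_a>0$ or $\Sigma_b>0$, which gives case (1) with $\pi=c/(1+c)$. Their i.i.d.\ case is case (2). Finally, they take $w(\ell)=1-\ell/(M+1)$ with a growing $M=o(\min\{N,T\}^{1/2})$, which gives parts (iii) and (iv).\footnote{CHS describe $M$ as growing in their Section 2.4 and use $M\to\infty$ in proving their Lemma 1, although it is not listed in their Assumption 3. It cannot be dropped in case (1). Take $N=T$, $X_{it}=1$, and $U_{it}=\gamma_t$, a Gaussian AR(1) process with coefficient $\phi\in(0,1)$. For fixed $M$, the variance and residual bounds in Appendix \ref{app:var} still hold, and computing the mean directly gives $\hat\Sigma_{NT}/\Sigma_{NT}\pto\sum_{\ell\in\mathbb Z}w(|\ell|)\phi^{|\ell|}/\sum_{\ell\in\mathbb Z}\phi^{|\ell|}<1$.}

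\begin{theorem}\label{thm:var}
Under Assumption \ref{a:ols}, $\Sigma_{NT}^{-1}\hat\Sigma_{NT}\pto I_m$.
\end{theorem}

Appendix \ref{app:var} proves this from the two lemmas in Appendix \ref{app:lemmas}.

\begin{theorem}\label{thm:ols}
Under Assumption \ref{a:ols},
\[
\Sigma_{NT}^{-1/2}(\hat\theta-\theta)\dto N(0,I_m)\qquad\text{and}\qquad
\hat\Sigma_{NT}^{-1/2}(\hat\theta-\theta)\dto N(0,I_m).
\]
\end{theorem}

See Appendix \ref{app:ols} for the proof. Theorems \ref{thm:var} and \ref{thm:ols} contain Theorems 3 and 4 of CHS, respectively.

\section{Summary and Discussion}\label{sec:summary}

The consistency of the CHS estimator has a simple explanation. Its random error, relative to the target, is $O_p(\sqrt\kappa)$, and $2\kappa$ bounds the fraction of pairs of cells that receive nonzero weight. Its bias comes only from down-weighted pairs, whose covariances are summable over lags.

The proof also gives a rate. For triangular weights, $|1-w(\ell)|\le\ell/M$, so the sum in \eqref{eq:bias} is $O(1/M)$ and
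\[
\Sigma_{NT}^{-1}\hat\Sigma_{NT}-I_m=O_p\big(N^{-1/2}+(M/T)^{1/2}+M^{-1}\big).
\]
The last two terms balance when $M$ has order $T^{1/3}$, the order of the \citet{Andrews} rule that CHS recommend.

As in Theorems 3 and 4 of CHS, the results are pointwise in the data generating process, take $M$ to be nonrandom, and exclude the degenerate designs with non-Gaussian limits studied by \citet{Menzel}. We have not treated the separate extension by CHS to two-way fixed effects.

\appendix
\section*{Appendix}

We use two classical results about a strictly stationary sequence $\{\gamma_t\}$ with $\alpha$-mixing coefficients $\alpha(\ell)$.

\medskip\noindent
\emph{Davydov's inequality} (\citealp{Davydov}; \citealp[Corollary A.2]{HH}). Let $\xi$ be a real function of $(\gamma_s)_{s\le t}$ and $\zeta$ a real function of $(\gamma_s)_{s\ge t+\ell}$. If $x,y>1$ and $1/x+1/y<1$, then
\[
|\cov(\xi,\zeta)|\le8\,\alpha(\ell)^{1-1/x-1/y}\,(E|\xi|^x)^{1/x}(E|\zeta|^y)^{1/y}.
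\]

\noindent
\emph{Ibragimov's theorem} \citep[Theorem 1.7]{Ibragimov}. Let $\xi_t$ be a fixed real function of $\gamma_t$ with mean zero. Suppose $E|\xi_t|^{2r}<\infty$ and $\sum_\ell\alpha(\ell)^{1-1/r}<\infty$ for some $r>1$. Then the variance of $T^{-1/2}\sum_{t=1}^T\xi_t$ tends to $\sigma^2=\sum_{\ell\in\mathbb Z}E[\xi_t\xi_{t+\ell}]$, and its distribution tends to $N(0,\sigma^2)$, read as a point mass if $\sigma^2=0$.

\medskip
Below, $C$ denotes a finite constant that does not depend on $N$, $T$, $M$, or the cells involved. Define
\[
\rho(\ell)=(1+\ell)^{-\lambda(r-1)/(2r)}.
\]
By Assumption \ref{a:mean}(iii),
\[
\alpha(\ell)^{1-1/r}\le C\rho(\ell)^2\qquad\text{and}\qquad\sum_{\ell\ge0}\rho(\ell)<\infty.
\]
In particular, Davydov's inequality shows that the series defining $\Sigma_b$ converges absolutely. The lemmas in Appendix \ref{app:lemmas} do not use any of the theorems.

\section{Proof of Theorem \ref{thm:mean}}\label{app:mean}

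\begin{proof}
Case (2) is the Lindeberg--L\'evy theorem. In case (1), by taking linear combinations we may suppose that $W_{it}$ is scalar.

Let $e_{it}=W_{it}-a_i-b_t$. It has a finite moment of order $4r$ by Jensen's inequality. By Assumption \ref{a:mean}(i), it has mean zero given all the time effects, and also given all the firm effects. Distinct firms are independent given the time effects, so $E[e_{it}e_{js}]=0$ for $i\ne j$. Lemma \ref{lem:cov}(a) gives $|E[e_{it}e_{is}]|\le C\rho(|t-s|)^2$. Hence the average $\bar e$ of the $e_{it}$ satisfies $E[\bar e^2]\le C/n=o(\tau)$. Now
\[
\frac{\bar W}{\sqrt\tau}=\sqrt{\frac T{N+T}}\cdot\frac1{\sqrt N}\sum_ia_i+\sqrt{\frac N{N+T}}\cdot\frac1{\sqrt T}\sum_tb_t+\frac{\bar e}{\sqrt\tau}.
\]
The last term tends to zero in mean square, and the two normalized sums are independent. By the theorems of Lindeberg--L\'evy and Ibragimov, their variances tend to $\Sigma_a$ and $\Sigma_b$, and their distributions tend to $N(0,\Sigma_a)$ and $N(0,\Sigma_b)$. Both claims follow.
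\end{proof}

\section{Proof of Theorem \ref{thm:var}}\label{app:var}

\begin{proof}
Lemma \ref{lem:mom}(a), applied to the entries of $X_pX_p'-Q$, gives $\hat Q-Q=O_p(\sqrt\tau)$. Theorem \ref{thm:mean} then gives $\Delta:=\hat\beta-\beta=O_p(\sqrt\tau)$. Note that $\kappa\to0$. We show in three steps that $\hat\Omega-\Omega_{NT}=o_p(\tau)$, passing through
\[
\tilde\Omega=\frac1{n^2}\sum_{p,q}K_{pq}W_pW_q'.
\]
Since $\tilde\Omega$ and $\Omega_{NT}$ are symmetric, it suffices in the first two steps to fix a vector $u$ and work with $Z_p=u'W_p$.

\medskip\noindent\emph{Bias.}
We have $u'(\Omega_{NT}-E\tilde\Omega)u=n^{-2}\sum_{p,q}(1-K_{pq})E[Z_pZ_q]$. In case (2) this is zero, because $K_{pp}=1$. In case (1), Lemma \ref{lem:cov}(b) and \eqref{eq:count} with $h=|1-w|\rho^2$ bound its absolute value by
\begin{equation}\label{eq:bias}
\frac CT\sum_{\ell\ge1}|1-w(\ell)|\,\rho(\ell)^2,
\end{equation}
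which is $o(\tau)$ by dominated convergence.

\medskip\noindent\emph{Variance.}
By Lemma \ref{lem:mom}(b), $u'(\tilde\Omega-E\tilde\Omega)u=O_p(\tau\sqrt\kappa)$.

\medskip\noindent\emph{Residuals.}
Substituting $\hat W_p=W_p-X_pX_p'\Delta$ into \eqref{eq:form} gives
\[
\|\hat\Omega-\tilde\Omega\|\le\frac{2\|\Delta\|}{n^2}\sum_p\|X_p\|^2\Big\|\sum_qK_{pq}W_q\Big\|
+\frac{\|\Delta\|^2}{n^2}\sum_{p,q}|K_{pq}|\,\|X_p\|^2\|X_q\|^2.
\]
By Lemma \ref{lem:mom}(a) and \eqref{eq:rowK}, $E\|\sum_qK_{pq}W_q\|^2\le Cn^2\tau\kappa$. By the Cauchy--Schwarz inequality, the two outer sums thus have expectations at most $Cn^2\sqrt{\tau\kappa}$ and $Cn^2\kappa$. Markov's inequality yields $\hat\Omega-\tilde\Omega=O_p(\tau\sqrt\kappa+\tau\kappa)$.

\medskip
These steps and Theorem \ref{thm:mean} give $\hat\Omega/\tau\pto\Omega>0$. In particular, $\hat\Omega_+=\hat\Omega$ with probability tending to one. Therefore
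\begin{equation}\label{eq:limits}
\Sigma_{NT}/\tau\to\Sigma\quad\text{and}\quad\hat\Sigma_{NT}/\tau\pto\Sigma,\qquad\text{where }\Sigma=R'Q^{-1}\Omega Q^{-1}R>0,
\end{equation}
and the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:ols}}\label{app:ols}

\begin{proof}
Theorem \ref{thm:mean} and $\hat Q\pto Q$ give $\tau^{-1/2}(\hat\theta-\theta)=R'\hat Q^{-1}\tau^{-1/2}\bar W\dto N(0,\Sigma)$. Both claims follow from \eqref{eq:limits} and Slutsky's theorem.
\end{proof}

\section{Technical Lemmas}\label{app:lemmas}

For a list $A$ of cells, with repetitions allowed, let $|A|$ be its length and write $Z_A=\prod_{p\in A}Z_p$. Let $E^*$ and $\cov^*$ denote expectation and covariance given all the firm effects.

\subsection{Covariances of Products}

\begin{lemma}\label{lem:cov}
Let Assumption \ref{a:mean}(i) and (iii) hold, and let $Z_{it}=g(\alpha_i,\gamma_t,\varepsilon_{it})$ be real with $E|Z_{it}|^{4r}<\infty$. Let $A$ and $B$ be nonempty lists with $|A|+|B|\le4$.
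\begin{itemize}
\item[(a)] If each date in $A$ differs from each date in $B$ by at least $\ell\ge0$, then $E|\cov^*(Z_A,Z_B)|\le C\rho(\ell)^2$.
\item[(b)] $|\cov(Z_A,Z_B)|\le C\max_{p\in A,\,q\in B}\rho(d(p,q))^2$.
\end{itemize}
\end{lemma}

\begin{proof}
In part (b), put $\ell=\min_{p\in A,q\in B}d(p,q)$. For $\ell=0$ both parts follow from H\"older's inequality, so let $\ell\ge1$.

(a) For $|F|\le4$ put $L_F=\prod_{p\in F}(E^*|Z_p|^{4r})^{1/(4r)}$. By H\"older's inequality, $L_F$ bounds the conditional $L^{4r/|F|}$ norm of $Z_F$, and hence also $|E^*Z_F|$. Likewise $E[L_AL_B]\le C$.

Suppose that $|F|+|G|\le4$ and that each date in $G$ is at least $\ell$ later than each date in $F$. Fix the firm effects, which leaves the law of $(\gamma,\varepsilon)$ unchanged. The products $Z_F$ and $Z_G$ involve disjoint sets of the $\varepsilon_{it}$. Integrating these out of each product thus preserves the covariance and does not increase the norms. What remains are functions of time effects at least $\ell$ dates apart. Davydov's inequality with $x=4r/|F|$ and $y=4r/|G|$, for which $1/x+1/y\le1/r$, gives
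\begin{equation}\label{eq:gap}
|E^*[Z_FZ_G]-E^*Z_F\,E^*Z_G|\le C\rho(\ell)^2L_FL_G.
\end{equation}

Now sort the entries of $A$ and $B$ together by date, and cut at every gap of length at least $\ell$. This produces at most four blocks, each lying entirely in $A$ or entirely in $B$. If $H$ is a union of blocks, then removing them one at a time by \eqref{eq:gap}, earliest first, gives
\[
\Big|E^*Z_H-\prod_{\text{blocks }F\text{ of }H}E^*Z_F\Big|\le C\rho(\ell)^2L_H.
\]
Apply this to $A$, to $B$, and to the combined list. Both $E^*[Z_AZ_B]$ and $E^*Z_A\,E^*Z_B$ are then within $C\rho(\ell)^2L_AL_B$ of the product over all blocks. Taking expectations proves (a).

(b) Since $\ell\ge1$, the lists have no firm in common, and their dates differ by at least $\ell$. So $E^*Z_A$ and $E^*Z_B$ are independent, and $\cov(Z_A,Z_B)=E[\cov^*(Z_A,Z_B)]$. Now apply (a).
\end{proof}

\subsection{Linear and Quadratic Forms}

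\begin{lemma}\label{lem:mom}
Let Assumption \ref{a:mean} hold, and let $Z_p$ be a fixed real function of $D_p$ with $E[Z_p]=0$ and $E|Z_p|^{4r}<\infty$.
\begin{itemize}
\item[(a)] For constants $c_p\in[-1,1]$, $\ \var(\sum_pc_pZ_p)\le Cn\tau\sum_p|c_p|$.
\item[(b)] For constants $K_{pq}=K_{qp}\in[-1,1]$ satisfying \eqref{eq:rowK}, $\ \var(n^{-2}\sum_{p,q}K_{pq}Z_pZ_q)\le C\tau^2\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho_{pq}=\rho(d(p,q))$ in case (1), and $\rho_{pq}=\mathbf 1\{p=q\}$ in case (2). In either case $\rho_{pq}=\rho_{qp}\in[0,1]$, and for $|A|+|B|\le4$,
\begin{equation}\label{eq:two}
|\cov(Z_A,Z_B)|\le C\max_{p\in A,\,q\in B}\rho_{pq}^2,\qquad\qquad\sum_q\rho_{pq}\le Cn\tau.
\end{equation}
This is Lemma \ref{lem:cov}(b) and \eqref{eq:count} in case (1), and is immediate in case (2).

(a) The variance is at most $C\sum_p|c_p|\sum_q\rho_{pq}\le Cn\tau\sum_p|c_p|$.

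(b) For cells $p_1,\dots,p_4$, abbreviate $Z_{p_1}$ to $Z_1$, $K_{p_1p_2}$ to $K_{12}$, and so on. Then
\[
\var\Big(\sum_{p,q}K_{pq}Z_pZ_q\Big)\le\sum_{p_1,\dots,p_4}|K_{12}K_{34}\Gamma|,\qquad\text{where }\Gamma=\cov(Z_1Z_2,Z_3Z_4).
\]
The summand is unchanged by swapping $p_1$ with $p_2$, or $p_3$ with $p_4$. At the cost of a factor of four, we may therefore keep only those terms in which $\rho_{13}$ is the largest of $\rho_{13},\rho_{14},\rho_{23},\rho_{24}$. For these, \eqref{eq:two} gives
\[
|\Gamma|\le C\rho_{13}^2.
\]
Since the variables have mean zero, we also have $\Gamma=\cov(Z_2,Z_1Z_3Z_4)-\cov(Z_2,Z_1)\cov(Z_3,Z_4)$, so \eqref{eq:two} gives
\[
|\Gamma|\le C(\rho_{21}+\rho_{23}+\rho_{24})^2.
\]
Taking the geometric mean of these two bounds and using $|K_{12}|\le1$, we obtain
\[
\var\Big(\sum_{p,q}K_{pq}Z_pZ_q\Big)
\le C\sum_{p_1}\sum_{p_3}\rho_{13}\sum_{p_4}|K_{34}|\sum_{p_2}(\rho_{21}+\rho_{23}+\rho_{24})
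\le C\cdot n\cdot n\tau\cdot n\kappa\cdot n\tau.
\]
Dividing by $n^4$ proves (b).
\end{proof}

\end{document}
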